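\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}

\title{Limits of continuous recovery of a matrix polynomial from a perturbed linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\DeclareMathOperator{\Fl}{Fl}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Hom}{Hom}
\newcommand{\C}{\mathcal C}
\newcommand{\E}{\mathcal E}
\newcommand{\LL}{\mathcal L}
\newcommand{\D}{\mathcal D}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{algorithm}{Algorithm}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}
\maketitle

\begin{abstract}
An algorithm of Dmytryshyn takes a perturbed first companion form back to companion form by strict equivalence. We determine how far any continuous method for this task can reach. Fix an arbitrary complex $n\times n$ matrix polynomial of grade $d\ge3$, and consider the perturbations of its linearization that have spectral norm less than $r$ and distinct finite eigenvalues. One continuous formula for the transformation matrices suffices if $r\le 1/d$. If $r\ge 2\pi/d$, the smallest possible number of such formulas is $nd^2\min\{r,1\}$, up to absolute constant factors. For $(\lambda^d-1)I_n$ with $n\ge2$, no continuous method that leaves structured perturbations unchanged can even match the eigenvalues on the Frobenius ball of radius $2\pi/d$. Finally, when the leading coefficient has spectral norm at most one, Dmytryshyn's algorithm converges on the Frobenius ball of radius $1/(200d)$. In the worst case this order is optimal among continuous methods.
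\end{abstract}

\section{Introduction}

The eigenstructure of a matrix polynomial of grade $d$,
\[
P(\lambda)=\lambda^dA_d+\dots+\lambda A_1+A_0,\qquad A_i\in\mathbb C^{m\times n},
\]
is commonly computed from its first companion form
\[
\C_P=\lambda\begin{bmatrix}A_d&&&\\&I_n&&\\&&\ddots&\\&&&I_n\end{bmatrix}
+\begin{bmatrix}A_{d-1}&A_{d-2}&\dots&A_0\\-I_n&&&\\&\ddots&&\\&&-I_n&0\end{bmatrix}.
\]
An error $\E$ in this pencil usually destroys its block pattern. If $\E$ is small, the pattern can be restored: there are nonsingular $U,V$ and a polynomial $E(\lambda)$ with
\begin{equation}\label{task}
U(\C_P+\E)V=\C_{P+E},
\end{equation}
see \cite{DLPV,VDD}, and \cite{EM} for scalar polynomials. Dmytryshyn \cite{Dm} computes $U$, $V$ and $E$ by a Newton-type iteration; a version for monic polynomials is in \cite{Dm2}. In the experiments of \cite{Dm} the iteration often converges far outside the range covered by the theory, and sometimes diverges. Since \eqref{task} is solvable whenever $\C_P+\E$ is square with distinct finite eigenvalues, one may hope that a better iteration would succeed on all such inputs.

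In this paper we show that no method whose output depends continuously on its input can do so, and we measure by how much it falls short. Let $P$ be $n\times n$ and $d\ge3$. Denote by $g(P,r)$ the number of continuous formulas for $(U,V)$ needed to treat all pencils with distinct finite eigenvalues at spectral distance less than $r$ from $\C_P$. We prove that $g(P,r)=1$ for $r\le1/d$, while
\begin{equation}\label{main}
\frac1{60}\,nd^2\min\{r,1\}\ \le\ g(P,r)\ \le\ 2nd^2\min\{r,1\}\qquad\text{for } r\ge\frac{2\pi}{d}.
\end{equation}
This holds for \emph{every} such $P$, so neither scaling the coefficients nor having well-conditioned eigenvalues helps. For $P=(\lambda^d-1)I_n$ with $n\ge2$, an obstruction persists when only $E$ is requested, provided that structured perturbations are returned unchanged. We also show that, for $\|A_d\|_2\le1$, the algorithm of \cite{Dm} converges on a Frobenius ball whose radius has the optimal worst-case order $1/d$. The convergence condition in \cite[Theorem 3.1]{Dm} involves a supremum over all iterates and gives no radius in advance. The existence theorem of \cite{DLPV} has a radius of order $d^{-3/2}$.

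Counting continuous branches by means of the Schwarz genus \cite{Sch} is an idea of Smale \cite{Sm}, who applied it to polynomial root finding; see also \cite{CW,Va}. The closest result in linear algebra that we know of is the nonexistence of continuous canonical forms for linear systems with several inputs and outputs \cite{Ha}. That result concerns the choice of one representative in each orbit, on the whole space of systems. Here any companion form in the orbit is acceptable, the inputs lie near a prescribed pencil, and the number of branches is found as a function of the radius.

\section{Perturbed linearizations and continuous reductions}\label{prelim}

Throughout, $d\ge2$ and $N=dn$. Polynomials are square, $m=n$, except in Section~\ref{secalg}. The symbol $\|\cdot\|$ denotes the Frobenius norm; for a pencil or polynomial it is taken over all coefficients. The spectral norm of a pencil $\LL=\lambda W+\widetilde W$ is
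\[
\|\LL\|_2:=\|W\|_2+\|\widetilde W\|_2\le\sqrt2\,\|\LL\|.
\]
Define the $(N-n)\times N$ matrices $F=[\,I\ \ 0\,]$ and $G=[\,0\ \ I\,]$, and put $K=\lambda G-F$. Let $W^t$ consist of the first $m$ rows of $W$, and $W^b$ of the remaining ones. Then $\LL$ is a companion form exactly when its last $N-n$ rows equal $K$ and $W^tG^T=0$. For $\mu\in\mathbb C$, the null vectors of $K(\mu)$ have the block form $(\mu^{d-1}w,\dots,\mu w,w)$.

We define the block shift $J$ and the cyclic block shift $Z$ by
\[
\C_{\lambda^dI_n}=\lambda I-J,\qquad \C_{(\lambda^d-1)I_n}=\lambda I-Z.
\]
The matrix $Z$ is unitary, every $d$th root of unity is an eigenvalue of $Z$ of multiplicity $n$, and $K=G(\lambda I-Z)$.

\begin{definition}
A \emph{reduction} of a pencil $\LL$ is a pair of nonsingular matrices $(U,V)$ such that $U\LL V$ is the companion form of a polynomial of grade $d$. A \emph{rule} on a set of pencils is a continuous map that assigns a reduction to each of them. For a set $\mathcal M$ of pencils, $g(\mathcal M)$ is the least number of subsets that cover $\mathcal M$ and each admit a rule.

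An $N\times N$ pencil is \emph{simple} if its determinant has exactly $N$ distinct roots. For $0<r\le\infty$, we write $g(P,r)$ for $g(\mathcal M)$, where $\mathcal M$ is the set of simple pencils $\C_P+\E$ with $\|\E\|_2<r$.
\end{definition}

The subsets in this definition are arbitrary. In particular, a computation tree with continuous operations that reduces all pencils in $\mathcal M$ has at least $g(\mathcal M)$ leaves, whatever tests it performs.

The known existence result is the following form of \cite[Theorem 5.21]{DLPV}, given in \cite[Theorem 2.1]{Dm}.

\begin{theorem}\label{known}
If $P$ has degree $d$ and $\|\E\|<\pi/(12d^{3/2})$, then \eqref{task} has a solution with $\|E\|\le4d(1+\|P\|)\|\E\|$.
\end{theorem}

We need a variant in the spectral norm, for a subset of the rows. Its proof uses the Sylvester matrix technique of \cite{DLPV,VD}. Let $L_h=\lambda[\,0\ \ I_h\,]-[\,I_h\ \ 0\,]$ be the $h\times(h+1)$ Kronecker block, so that $K=L_{d-1}\otimes I_n$. For $1\le q<d$, split the $d$ block columns into $q$ consecutive groups whose sizes differ by at most one. Let $K_q$ be obtained from $K$ by deleting the $q-1$ block rows that connect different groups.

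\begin{lemma}\label{local}
There are nonsingular matrices $U(\Delta)$ and $V(\Delta)$, continuous on the ball $\|\Delta\|_2<q/d$, such that $U(\Delta)(K_q+\Delta)V(\Delta)=K_q$.
\end{lemma}

\begin{proof}
Put $k=\lceil d/q\rceil-1$, so that $1\le k<d/q$. Up to permutations, $K_q$ is a direct sum of blocks $L_h$ with $h\in\{k-1,k\}$. For a pencil $\mathcal K$, let $\Phi_j(\mathcal K)$ be multiplication by $\mathcal K$, from vector polynomials of degree less than $j$ to those of degree at most $j$. Then $\|\Phi_j(\Delta)\|_2\le\|\Delta\|_2$.

The matrix $\Phi_j(L_h)$ has size $(j+1)h\times j(h+1)$ and nullity $\max\{j-h,0\}$. It is therefore injective for $j\le h$ and surjective for $j\ge h$. In coefficients it reads $y_{i,t}=x_{i+1,t-1}-x_{i,t}$. Grouping by $i+t$ splits it into bidiagonal matrices with entries $\pm1$ and at most $h$ rows. Each of these contains a square bidiagonal submatrix of maximal order whose inverse has entries $0,\pm1$. Hence all nonzero singular values of $\Phi_j(K_q)$ are at least $1/k>q/d$.

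It follows that $\Phi_{k-1}(K_q+\Delta)$ is injective and $\Phi_k(K_q+\Delta)$ is surjective. Both properties pass to every block of the Kronecker form of $K_q+\Delta$. If such a block is $a\times b$, then $b\le a+1$. Surjectivity gives $(k+1)a\le kb$, so the block is $L_a$ with $a\le k$. Injectivity gives $a\ge k-1$. The size of the pencil now determines how many blocks of each kind occur.

Thus the whole ball around $K_q$ lies in the strict equivalence orbit of $K_q$. The map from the transformation group onto this orbit is a locally trivial bundle. The ball is contractible, so the bundle has a section over it.
\end{proof}

\begin{corollary}\label{one}
There is a rule on the set of all pencils whose last $N-n$ rows are $K+\Delta$ with $\|\Delta\|_2<1/d$. In particular, $g(P,r)=1$ for $r\le1/d$.
\end{corollary}

\begin{proof}
Lemma~\ref{local} with $q=1$ turns the last rows into $K$. If $W$ is the new leading coefficient, subtract $W^tG^TK$ from the first rows.
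\end{proof}

We close this section with the topological results that we use. Let $\Fl_k$ be the manifold of ordered $k$-tuples $(\ell_1,\dots,\ell_k)$ of mutually orthogonal lines in $\mathbb C^k$. We identify such a tuple with the flag of subspaces $\ell_1+\dots+\ell_i$. The orthogonal projection onto $\ell_i$ is denoted by $\Pi_i$. Each $\ell_i$ is also a line bundle over $\Fl_k$, and $\xi_i$ denotes its first Chern class. The \emph{genus} of a fibration is the least number of open sets that cover the base and each carry a continuous section.

\begin{itemize}
\item[(T1)] The ring $H^*(\Fl_k;\mathbb Z)$ is $\mathbb Z[\xi_1,\dots,\xi_k]$ modulo the symmetric polynomials without constant term. The monomials $\prod_i\xi_i^{e_i}$ with $0\le e_i\le i-1$ form a basis \cite[\S10.2]{Fu}.
\item[(T2)] The orbits of the nonsingular lower triangular matrices on $\Fl_k$ are the cells of a CW structure. Each contains one coordinate flag, given by a listing of the standard basis vectors. Its complex dimension is the number of pairs $i<j$ for which $e_i$ is listed before $e_j$ \cite[\S10.2]{Fu}.
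\item[(T3)] A smooth complex affine variety of dimension $D$ has the homotopy type of a CW complex of real dimension at most $D$ (Andreotti and Frankel, see \cite[\S7]{Mi}).
\item[(T4)] Let the base be a manifold with the homotopy type of a CW complex of dimension at most $D$. A fibration with nonempty $(c-2)$-connected fibres, $c\ge1$, has genus at most $1+\lfloor D/c\rfloor$. The fibre product of fibrations of genera $g_1$ and $g_2$ has genus at most $g_1+g_2-1$ \cite{Sch}.
\end{itemize}

\section{Limits of continuous recovery}

Sections~\ref{seclow} and~\ref{secup} contain the two halves of \eqref{main}. In Section~\ref{secE} we drop the transformation matrices and ask only for the polynomial. In Section~\ref{secalg} we compare these limits with the algorithm of \cite{Dm}.

\subsection{Lower bound on the number of rules}\label{seclow}

A reduction supplies $n$ linear functionals that do not all vanish on any eigenvector. The next lemma shows that, when many eigenvectors rotate freely, many such systems of functionals are needed.

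A point $x$ of the product $(\Fl_k)^s$ consists of lines $\ell_{ji}(x)\subset\mathbb C^k$, where $1\le j\le s$ and $1\le i\le k$. We index the projections and Chern classes in the same way.

\begin{lemma}\label{obstruction}
Let $x\mapsto\LL_x$ be a continuous map from $\mathcal X=(\Fl_k)^s$ to a set $\mathcal M$ of $N\times N$ pencils. Suppose that there are $N\times k$ matrices $B_j$ with orthonormal columns and numbers $\mu_{ji}\in\mathbb C$ such that $\LL_x(\mu_{ji})B_j$ vanishes on $\ell_{ji}(x)$ for all $x,j,i$. Then
\[
g(\mathcal M)\ge 1+s\sum_{i=1}^{k}\left\lfloor\frac{i-1}{n}\right\rfloor .
\]
\end{lemma}

\begin{proof}
Call an $n\times N$ matrix $R$ \emph{good at} $x$ if $RB_j$ is nonzero on $\ell_{ji}(x)$ for all $j,i$. Let $(U,V)$ reduce $\LL_x$, and let $\LL_x(\mu)v=0$ with $v\ne0$. Then $V^{-1}v$ is a nonzero null vector of $K(\mu)$, so its last block is nonzero. Hence the last $n$ rows of $V^{-1}$ are good at $x$.

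Suppose that $g$ rules cover $\mathcal M$, where $g\le s\sum_i\lfloor(i-1)/n\rfloor$. We obtain sets $\mathcal X_1,\dots,\mathcal X_g$ covering $\mathcal X$, and continuous maps $R_a$ on $\mathcal X_a$ with $R_a(x)$ good at $x$.

We first pass to open sets. For $x\in\mathcal X_a$, let $\gamma(x)$ be the minimum of $\|R_a(x)B_ju\|$ over all $j,i$ and all unit vectors $u\in\ell_{ji}(x)$. This function is positive and continuous. Each $y\in\mathcal X_a$ therefore has an open neighbourhood $O_y\subset\mathcal X$ such that
\[
\|R_a(y)-R_a(x)\|_2<\gamma(x)\qquad\text{for } x\in O_y\cap\mathcal X_a .
\]
Take a partition of unity $(\varphi_y)$ on $\bigcup_yO_y$ subordinate to these sets. The matrix $\sum_y\varphi_y(x)R_a(y)$ is good at every $x\in\mathcal X_a$, and hence on an open set containing $\mathcal X_a$. Multiply the $g$ maps so obtained by a partition of unity subordinate to these $g$ open sets, and extend them by zero. This gives continuous maps $R'_1,\dots,R'_g$ on all of $\mathcal X$, at least one of which is good at each point.

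Assign to each $a$ a pair $(j_a,i_a)$, using $(j,i)$ at most $\lfloor(i-1)/n\rfloor$ times. The restrictions of $R'_a(x)B_{j_a}$ to $\ell_{j_ai_a}(x)$ form a nowhere vanishing section of
\[
\bigoplus_{a=1}^g\Hom(\ell_{j_ai_a},\mathbb C^n).
\]
The top Chern class of this bundle must then be zero. However, it equals $\pm\prod_a\xi_{j_ai_a}^{\,n}$, in which each $\xi_{ji}$ has exponent at most $i-1$. By (T1) and the K\"unneth formula this class is nonzero, a contradiction.
\end{proof}

We now place such a family near an arbitrary companion form.

\begin{theorem}\label{lower}
Let $P$ be any $n\times n$ matrix polynomial of grade $d\ge3$. If $p$ is an integer with $2\le p\le d-1$ and $r\ge\pi p/d$, then
\begin{equation}\label{lowp}
g(P,r)\ge1+n\left\lfloor\frac d{p+1}\right\rfloor\binom p2 .
\end{equation}
Consequently, $g(P,r)\ge nd^2\min\{r,1\}/60$ for all $r\ge2\pi/d$. Moreover, $g(P,\infty)\ge1+n\binom d2$.
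\end{theorem}

\begin{proof}
Put $s=\lfloor d/(p+1)\rfloor$ and $k=pn$. Choose $s$ disjoint groups of $p+1$ consecutive $d$th roots of unity. Let $\zeta_j$ be the midpoint of the arc spanned by the $j$th group, and let $\mathcal W_j$ be the sum of the corresponding eigenspaces of $Z$. The numbers $\zeta_j$ are distinct. The spaces $\mathcal W_j$ are mutually orthogonal and have dimension $k+n$.

Let $Z'$ act as $\zeta_jI$ on $\mathcal W_j$, and as $Z$ on the orthogonal complement of all these spaces. Then
\[
\|Z'-Z\|_2=2\sin\frac{\pi p}{2d}<r.
\]
If $M(\lambda)$ is the first block row of $\C_P$, the pencil
\[
\LL_0=\begin{bmatrix}M(\lambda)\\G(\lambda I-Z')\end{bmatrix}
\]
satisfies $\|\LL_0-\C_P\|_2<r$.

Since $M(\zeta_j)$ has only $n$ rows, there is a matrix $B_j$ with $k$ orthonormal columns in $\mathcal W_j\cap\ker M(\zeta_j)$. Thus $\LL_0(\zeta_j)B_j=0$. Complete these columns to a unitary matrix $B=[\,B_1\ \dots\ B_s\ B_0\,]$. Then
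\[
\LL_0B=\big[\,(\lambda-\zeta_1)W_1\ \ \dots\ \ (\lambda-\zeta_s)W_s\ \ \ \lambda W_0+\widetilde W_0\,\big]
\]
for some constant matrices $W_0,\dots,W_s,\widetilde W_0$. Consider
\[
f(\lambda)=\det\big[\,W_1\ \dots\ W_s\ \ \lambda W_0+\widetilde W_0\,\big].
\]
We want $f$ to have exactly $N-sk$ distinct roots, none equal to any $\zeta_j$. This is a Zariski open condition on the constant matrices. It is satisfied by a suitable diagonal pencil, so it can be achieved by an arbitrarily small change of these matrices. Make such a change.

Choose distinct numbers $\mu_{ji}$ close to $\zeta_j$ that are not roots of $f$. For $x\in(\Fl_k)^s$ put $T_j(x)=\sum_i\mu_{ji}\Pi_{ji}(x)$ and
\[
\LL_x=\big[\,W_1(\lambda I-T_1(x))\ \ \dots\ \ W_s(\lambda I-T_s(x))\ \ \ \lambda W_0+\widetilde W_0\,\big]B^*.
\]
We have $\det(\LL_xB)=f(\lambda)\prod_{j,i}(\lambda-\mu_{ji})$, so $\LL_x$ is simple. If all changes are small enough, then $\|\LL_x-\C_P\|_2<r$ for every $x$. Lemma~\ref{obstruction} gives \eqref{lowp}, because $\sum_{i=1}^{pn}\lfloor(i-1)/n\rfloor=n\binom p2$.

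For finite $r\ge2\pi/d$ take $p=\min\{d-1,\lfloor rd/\pi\rfloor\}\ge2$. Then
\[
\left\lfloor\frac d{p+1}\right\rfloor\ge\frac d{2(p+1)},\qquad
\binom p2\ge\frac{(p+1)^2}9,\qquad
p+1\ge\frac d\pi\min\{r,1\}.
\]
Since $18\pi<60$, the second assertion follows; it extends to $r=\infty$ by monotonicity. For the last assertion apply Lemma~\ref{obstruction} with $s=1$, $k=N$ and $\LL_x=\lambda I-\sum_ii\,\Pi_i(x)$.
\end{proof}

\begin{remark}
The bounds remain valid for approximate reductions. Suppose that we only require the last rows of $U\LL V$ to be at spectral distance less than $1/d$ from $K$. Composing with the rule of Corollary~\ref{one} then gives exact reductions without increasing the number of rules.
\end{remark}

\subsection{Construction of the rules}\label{secup}

To reduce a simple pencil we bring it, after a scaling of $\lambda$, close to $\lambda I-J$, where Corollary~\ref{one} applies. This can be done continuously on any set where the flag of a Schur form can be deformed into a $J$-invariant flag. The $J$-invariant flags form a Springer fibre, and the scaling is modelled on the contraction of a transversal slice to a nilpotent matrix, see \cite{Sl}. All that we need about these flags is the following elementary fact.

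Let $\Sigma\subset\Fl_N$ be the union of the cells in (T2) of complex dimension less than $n$. It is the $(2n-1)$-skeleton, so the pair $(\Fl_N,\Sigma)$ is $(2n-1)$-connected.

\begin{lemma}\label{skeleton}
Every $(\ell_1,\dots,\ell_N)\in\Sigma$ satisfies $J\ell_i\subset\ell_1+\dots+\ell_{i-1}$ for all $i$.
\end{lemma}

\begin{proof}
Suppose that a listing of the standard basis has $e_i$ before $e_j$, where $i<j$. For each $h$ strictly between $i$ and $j$, either $e_i$ comes before $e_h$ or $e_h$ comes before $e_j$. The corresponding cell thus has dimension at least $j-i$. For a cell of $\Sigma$, therefore, $e_j$ is listed before $e_i$ whenever $j\ge i+n$.

If $A$ is nonsingular and lower triangular, then $A^{-1}JAe_i$ is a combination of the vectors $e_j$ with $j\ge i+n$. So $A^{-1}JA$ maps each subspace of the coordinate flag into the preceding one. Equivalently, $J$ does the same to the image of this flag under $A$.
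\end{proof}

\begin{lemma}\label{affine}
Let $\mathcal A$ be the set of simple pencils in a complex affine space of $N\times N$ pencils of dimension $D$. Then $g(\mathcal A)\le N+D/(2n)$.
\end{lemma}

\begin{proof}
We may assume that $\mathcal A$ is nonempty. It is defined by the nonvanishing of one polynomial, namely $\det W$ times the discriminant of $\det(\lambda W+\widetilde W)$. Hence it is a smooth affine variety of dimension $D$. For $\LL\in\mathcal A$ write $\LL=W(\lambda I-T)$. We use two fibrations over $\mathcal A$.

The first is the covering whose fibre consists of the $N!$ orderings of the eigenvalues of $T$. It is pulled back from the smooth affine variety of monic polynomials of degree $N$ with distinct roots of sum zero. That variety has dimension $N-1$, so by (T3) and (T4) the genus is at most $N$.

For each ordering $\sigma$, orthogonalizing the eigenvectors of $T$ in that order gives a point $\phi(T,\sigma)\in\Fl_N$. The fibre of the second fibration consists of the families $(\gamma_\sigma)$, indexed by all orderings, in which $\gamma_\sigma$ is a path from $\phi(T,\sigma)$ to a point of $\Sigma$. Locally this is a fibre product of $N!$ pullbacks of the path fibration of $\Sigma\subset\Fl_N$. Since $\mathcal A$ is paracompact, it is a fibration. Its fibre is a product of homotopy fibres of this inclusion, and so is $(2n-2)$-connected. By (T3) and (T4) its genus is at most $1+D/(2n)$.

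By the last part of (T4), at most $N+D/(2n)$ open sets cover $\mathcal A$ and carry sections of both fibrations. It remains to construct a rule on one such set $O$. On $O$ we have continuous eigenvalues $\mu_1,\dots,\mu_N$. The associated map $(\ell_1,\dots,\ell_N)\colon O\to\Fl_N$ is homotopic to a map $(\ell'_1,\dots,\ell'_N)$ with values in $\Sigma$. Let $\Pi'_i$ be the orthogonal projection onto $\ell'_i$, and put
\[
t=\frac1{d\,(1+\max_i|\mu_i|)},\qquad T'=J+t\sum_{i=1}^N\mu_i\Pi'_i .
\]
By Lemma~\ref{skeleton}, $T'$ is upper triangular with respect to the lines $\ell'_i$, with distinct diagonal entries $t\mu_i$. Orthogonal projection therefore maps the $i$th eigenline of $T'$ isomorphically onto $\ell'_i$. In the same way, the $i$th eigenline of $T$ is mapped isomorphically onto $\ell_i$.

Homotopic maps induce isomorphic bundles, so $\ell_i$ and $\ell'_i$ are isomorphic over $O$. Hence the $i$th eigenline bundles of $T'$ and $T$ are isomorphic. The direct sum of these isomorphisms is a nonsingular matrix $H$, continuous on $O$, with $T'=tH^{-1}TH$.

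Since $\|T'-J\|_2<1/d$, Corollary~\ref{one} gives continuous $U',V'$ with $U'(\lambda I-T')V'=\C_Q(\lambda)$ for some $Q$. Replacing $\lambda$ by $t\lambda$, we get
\[
U'H^{-1}W^{-1}\LL\,HV'=t^{-1}\C_Q(t\lambda).
\]
With $\Theta=\diag(t^{d-1}I_n,\dots,tI_n,I_n)$, the pencil $t^{-1}\Theta^{-1}\C_Q(t\lambda)\Theta$ is again a companion form. Thus $U=\Theta^{-1}U'H^{-1}W^{-1}$ and $V=HV'\Theta$ define a rule on $O$.
\end{proof}

\begin{theorem}\label{count}
Every $n\times n$ matrix polynomial $P$ of grade $d\ge3$ satisfies \eqref{main}. In addition,
\[
\frac{nd^2}2-\frac{nd}2+1\ \le\ g(P,\infty)\ \le\ \frac{nd^2}2+nd .
\]
\end{theorem}

\begin{proof}
The lower bounds are in Theorem~\ref{lower}. Left multiplication by $W^{-1}$ moves all simple pencils continuously into the affine space of pencils $\lambda I-T$, which has dimension $N^2$. Lemma~\ref{affine} now gives the upper bound for $g(P,\infty)$. It also gives the upper bound in \eqref{main} for $r\ge1$.

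Let $2\pi/d\le r<1$ and $q=\lceil rd\rceil$. We claim that $g(P,r)\le N(q+1)$. For $q=d$ this follows from the bound just proved. For $q<d$, consider the rows of $\C_P+\E$ that correspond to $K_q$. They equal $K_q+\Delta$ with $\|\Delta\|_2<r\le q/d$. By Lemma~\ref{local}, a strict equivalence depending continuously on $\E$ turns them into $K_q$. Only $qn$ other rows remain, so the result lies in an affine space of dimension $2qnN$. Lemma~\ref{affine} proves the claim. Finally,
\[
N(q+1)\le nd(rd+2)\le2nd^2r. \qedhere
\]
\end{proof}

\begin{remark}
Theorem~\ref{count} concerns covering \emph{all} simple pencils in a ball. It does not say that the inputs missed by one rule have positive measure. The rules in the upper bound come from obstruction theory, and we make no claim about their cost or conditioning.
\end{remark}

\subsection{Recovery without the transformation matrices}\label{secE}

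Often only $E(\lambda)$ is wanted. For $n=1$ the formula $P+E=\det(\C_P+\E)$, studied in \cite{EM}, matches the eigenvalues for perturbations of any size. It is continuous and leaves structured perturbations unchanged. The following theorem shows that it has no analogue for matrix coefficients.

\begin{theorem}\label{noE}
Let $n\ge2$, $P=(\lambda^d-1)I_n$ and $r>2\sin(\pi/d)$. Let $\mathcal M$ be the set of simple pencils $\C_P+\E$ with $\|\E\|<r$. There is no continuous map $\LL\mapsto Q_\LL$ from $\mathcal M$ to the $n\times n$ polynomials of grade $d$ such that
\begin{itemize}
\item[(i)] $\det Q_\LL$ and $\det\LL$ have the same roots;
\item[(ii)] $Q_\LL=Q$ whenever $\LL=\C_Q$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume that such a map exists. We use only pencils $\lambda I-T$, and write $Q_T$ for their images. Let $\omega=e^{2\pi\mathrm i/d}$, so that $|1-\omega|<r$. Let $u$ be an eigenvector of $Z$ for $\omega$, and put $\mathcal W=\ker(Z-I)\oplus\mathbb Cu$. We regard $\Fl_{n+1}$ as the flag manifold of $\mathcal W$.

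Fix a small $\epsilon>0$. Choose an operator $T_0$ on $\mathcal W^\perp$ with distinct eigenvalues, at distance less than $\epsilon$ from the restriction of $Z$. Choose distinct $\mu_1,\dots,\mu_{n+1}$ with $|\mu_i-1|<\epsilon$ that are not eigenvalues of $T_0$. Set
\begin{equation}\label{smallfamily}
T(x)=\Big(\sum_{i=1}^{n+1}\mu_i\Pi_i(x)\Big)\oplus T_0,\qquad x\in\Fl_{n+1}.
\end{equation}
For small $\epsilon$ we have $\|T(x)-Z\|\le|1-\omega|+(n+2)\epsilon<r$, so $\lambda I-T(x)\in\mathcal M$.

The polynomial $\det Q_T$ has degree at most $N$ and, by (i), exactly $N$ distinct roots. These roots are therefore simple. Thus $\ker Q_{T(x)}(\mu_1)\subset\mathbb C^n$ is a line bundle over $\Fl_{n+1}$. Let $\eta$ be its first Chern class. The bundle is pulled back from $\mathbb{CP}^{n-1}$, so $\eta^n=0$. By (T1) and symmetry, $\xi_1^n\ne0$. We obtain a contradiction by showing that $\eta=\xi_1$.

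For $k\in\{n,n+1\}$, let $\mathcal X_k\cong\Fl_n$ be the set of flags with $\ell_k=\mathbb Cu$. Note that $k\ne1$. We deform the family \eqref{smallfamily} over $\mathcal X_k$ in two stages, staying in $\mathcal M$ and keeping $\mu_1$ fixed.

First, on $\mathcal X_k$ we have $\|T(x)-Z\|\le|\mu_k-\omega|+(n+1)\epsilon$. Move $\mu_k$ inside the disc $|\mu-\omega|<|1-\omega|+\epsilon$, avoiding the other eigenvalues, until $|\mu_k-\omega|<\epsilon$. Afterwards $\|T(x)-Z\|\le(n+2)\epsilon$.

Second, let $R=[\,0\ \dots\ 0\ I_n\,]$, and let $\Gamma(T)$ have block rows $RT^{d-1},\dots,RT,R$. Then $\Gamma(Z)=I$ and $G\,\Gamma(T)\,T=F\,\Gamma(T)$. So, for $T$ near $Z$, the pencil $\lambda I-\Gamma(T)T\Gamma(T)^{-1}$ is a companion form. Conjugate $T(x)$ by $I+\tau(\Gamma(T(x))-I)$ as $\tau$ runs from $0$ to $1$. For small $\epsilon$ this stays in $\mathcal M$.

The line bundles $\ker Q_T(\mu_1)$ and $\ker(\mu_1I-T)$ are defined throughout the deformation. At its end they are isomorphic by (ii), through $w\mapsto(\mu_1^{d-1}w,\dots,w)$. Hence $\eta-\xi_1$ restricts to zero on $\mathcal X_k$.

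By (T1), the group $H^2(\Fl_{n+1};\mathbb Z)$ is generated by the $\xi_i$ with the single relation $\sum_i\xi_i=0$. The kernel of restriction to $\mathcal X_k$ is therefore $\mathbb Z\xi_k$. Since $n\ge2$, we have $\mathbb Z\xi_n\cap\mathbb Z\xi_{n+1}=0$. Thus $\eta=\xi_1$.
\end{proof}

\begin{remark}\label{frob}
The family \eqref{smallfamily} also exists for $n=1$, and Lemma~\ref{obstruction} applies to it with $s=1$ and $k=n+1$. So, for all $n\ge1$ and $d\ge2$, no single rule covers the simple pencils at Frobenius distance less than $2\pi/d$ from $\C_{(\lambda^d-1)I_n}$.
\end{remark}

\subsection{Convergence radius of the reduction algorithm}\label{secalg}

In this subsection $P$ may be rectangular. We recall \cite[Algorithm 3.1]{Dm}, with the minimum-norm solutions used in its analysis and without the stopping test.

\begin{algorithm}\label{alg}
Start from $\LL_1=\C_P+\E$, $U_1=I$ and $V_1=I$. For $i=1,2,\dots$:
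\begin{itemize}
\item minimize $\|X\|^2+\|Y\|^2$ subject to the linear equations stating that $\LL_i+\LL_iX+Y\LL_i$ is a companion form;
\item set $\LL_{i+1}=(I+Y)\LL_i(I+X)$, $U_{i+1}=(I+Y)U_i$ and $V_{i+1}=V_i(I+X)$.
\end{itemize}
\end{algorithm}

The unstructured part $\E^u_i$ of $\LL_i=\lambda W_i+\widetilde W_i$ consists of $W_i^tG^T$ and of the difference between the last $N-n$ rows and $K$. Solving the linear equations can amplify a residual by a factor of order $d$, so a direct estimate gives only a radius of order $d^{-2}$. To gain a factor $d$, we show that most of each new residual comes from a right multiplication of $K$. That part can be removed without amplification.

Call $\LL=\lambda W+\widetilde W$ \emph{$\delta$-close} if its last $N-n$ rows are $(K+\D)(I+S)$, for a pencil $\D$ and a matrix $S$, and
\[
2d\,\|\D\|\le\delta,\qquad\|S\|\le\delta,\qquad\|W^tG^T\|\le\delta .
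\]

\begin{lemma}\label{step}
Let $\LL$ be $\delta$-close, with $\delta\le1/100$ and $\|W\|_2\le1.2$. Then the linear system of Algorithm~\ref{alg} has full row rank, its minimum-norm solution satisfies $\|X\|^2+\|Y\|^2\le25\delta^2$, and $(I+Y)\LL(I+X)$ is $31\delta^2$-close.
\end{lemma}

\begin{proof}
Consider first the operator $(X,Y)\mapsto KX+YK$. The $n\times n$ blocks of its two coefficients are
\[
X_{i+1,j}+Y_{i,j-1}\quad\text{and}\quad-X_{ij}-Y_{ij},\qquad1\le i<d,\quad1\le j\le d,
\]
where $Y_{i0}=Y_{id}=0$. Order the unknowns along each block diagonal as $\dots,X_{ij},Y_{ij},X_{i+1,j+1},\dots$. The operator then splits into bidiagonal matrices with entries $\pm1$. They are $(2d-2)\times(2d-1)$ for the main diagonal, and square of smaller order for the other diagonals. As in Lemma~\ref{local}, the operator is surjective with smallest singular value at least $1/(2d)$. Replacing $K$ by $K+\D$ lowers this bound by at most $\sqrt2\|\D\|$.

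Consequently, the equation
\[
(K+\D)X_0+Y_2(K+\D)=-\D(I+S)^{-1}
\]
has a solution with
\[
\big(\|X_0\|^2+\|Y_2\|^2\big)^{1/2}\le\frac{\delta}{(1-\delta)(1-\sqrt2\,\delta)}\le1.03\,\delta .
\]
Also $\|W^bG^T-I\|_2\le2\delta$. Define
\begin{gather*}
\widehat X=(I+S)^{-1}\big(X_0(I+S)-S\big),\qquad
\widehat Y=\begin{bmatrix}0&Y_1\\0&Y_2\end{bmatrix},\\
Y_1=-W^t(I+\widehat X)G^T(W^bG^T)^{-1}.
\end{gather*}
Since $(I+S)(I+\widehat X)=I+X_0(I+S)$, the last rows of $\LL+\LL\widehat X+\widehat Y\LL$ equal $K$. The choice of $Y_1$ gives the required form of the first rows.

The same two steps solve the system for any right-hand side: first use $X=(I+S)^{-1}X_0(I+S)$ and $Y_2$, then use $Y_1$. So the system has full row rank. Moreover, $\|\widehat X\|\le2.1\delta$ and $\|Y_1\|\le3.6\delta$. As $2.1^2+3.6^2+1.03^2<25$, the minimum-norm solution $(X,Y)$ satisfies the stated bound.

Let $\C=\LL+\LL X+Y\LL$, which is a companion form. The new pencil is
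\[
(I+Y)\LL(I+X)=\C+Y\LL X=(\C-\LL X)(I+X).
\]
By the middle expression, the new value of $\|W^tG^T\|$ is at most $1.2\|X\|\|Y\|\le15\delta^2$. Put $\Xi=(I+S)X$. By the last expression, the new last rows are $(K+\D')(I+S')$, where
\[
\D'=-\D\,\Xi(I-\Xi)^{-1},\qquad S'=(I-\Xi)(I+X)-I=-X^2-SX(I+X).
\]
From $\|X\|\le5\delta$ we get $2d\|\D'\|\le6\delta^2$ and $\|S'\|\le31\delta^2$.
\end{proof}

\begin{theorem}\label{conv}
Let $P$ be an $m\times n$ matrix polynomial of grade $d\ge2$ with $\|A_d\|_2\le1$, and let $\varepsilon=\|\E\|\le1/(200d)$. Then all linear systems in Algorithm~\ref{alg} have full row rank, and
\[
\|\E_i^u\|\le(62d\varepsilon)^{2^{i-1}}.
\]
The matrices $U_i,V_i$ converge to a solution $U,V$ of \eqref{task} with
\[
\|U-I\|,\ \|V-I\|\le16d\varepsilon,\qquad\|E\|\le51d(1+\|P\|)\varepsilon .
\]
\end{theorem}

\begin{proof}
Put $\delta_1=2d\varepsilon\le1/100$ and $\delta_{i+1}=31\delta_i^2$. Then $\delta_i=(62d\varepsilon)^{2^{i-1}}/31$ and $\delta_{i+1}\le0.31\delta_i$, so $\sum_i5\delta_i\le14.5d\varepsilon$.

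We prove by induction that $\LL_i$ is $\delta_i$-close and $\|W_i\|_2\le1.2$. This holds for $i=1$ with $S=0$. If it holds up to $i$, then Lemma~\ref{step} shows that $\LL_{i+1}$ is $\delta_{i+1}$-close and that
\[
\|U_{i+1}-I\|,\ \|V_{i+1}-I\|\le\prod_{j\le i}(1+5\delta_j)-1\le e^{14.5d\varepsilon}-1\le16d\varepsilon\le0.08 .
\]
Hence $\|W_{i+1}\|_2\le1.08^2(1+\varepsilon)\le1.2$, which completes the induction.

Closeness gives $\|\E^u_i\|\le2\delta_i$. Since $\sum_i\delta_i<\infty$, the matrices $U_i,V_i$ converge. Their limits are nonsingular, and $U\LL_1V$ is a companion form $\C_{P+E}$. Finally,
\[
\C_{P+E}-\C_P=(U-I)\LL_1V+\LL_1(V-I)+\E,
\]
and $(\|W_1\|_2^2+\|\widetilde W_1\|_2^2)^{1/2}\le(2+\|P\|^2)^{1/2}+\varepsilon\le1.5(1+\|P\|)$. Therefore
\[
\|E\|\le16d\varepsilon\cdot2.08\cdot1.5(1+\|P\|)+\varepsilon\le51d(1+\|P\|)\varepsilon. \qedhere
\]
\end{proof}

Call a run of Algorithm~\ref{alg} \emph{regular} if all its linear systems have full row rank and $(U_i,V_i)$ converges to a reduction.

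\begin{corollary}
For every square $P$ of grade $d\ge3$ there is a simple pencil $\C_P+\E$ with $\|\E\|_2<2\pi/d$ on which the run is not regular. For $P=(\lambda^d-1)I_n$ there is one with $\|\E\|<2\pi/d$.
\end{corollary}

\begin{proof}
By Theorem~\ref{lower} with $p=2$, and by Remark~\ref{frob}, it suffices to show that the limit $(U,V)$ is continuous at every input with a regular run.

The linear system has full row rank at any companion form, because that part of the proof of Lemma~\ref{step} does not use the bound on $\|W\|_2$. Near a companion form, therefore, the step is $O(\|\E_i^u\|)$ and $\|\E^u_{i+1}\|=O(\|\E^u_i\|^2)$. It follows that $U_i$ and $V_i$ converge uniformly for starting points in a smaller neighbourhood, and that their limits are continuous there. A regular run enters such a neighbourhood of its limit after finitely many steps. These steps are continuous, since the pseudoinverse is continuous at matrices of full row rank.
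\end{proof}

By Remark~\ref{frob}, no continuous method can improve the radius in Theorem~\ref{conv} by more than an absolute constant factor, even if it only has to treat simple pencils.

\section{Examples}

The first example shows that many rules are needed even when the eigenvalues are evenly spaced and every individual problem is perfectly conditioned.

\begin{example}
Let $P=(\lambda^d-1)I_n$, and put $\theta_h=\exp(\pi\mathrm i(2h-n-1)/N)$ for $h=1,\dots,n$. Attach to each $d$th root of unity $\zeta$ the numbers $\zeta\theta_1,\dots,\zeta\theta_n$. Together these are $N$ equally spaced points on the unit circle.

Form $s=\lfloor d/2\rfloor$ disjoint pairs of adjacent roots. For $x\in(\Fl_{2n})^s$, let $T(x)$ act on the sum of the two eigenspaces of $Z$ in the $j$th pair as $\sum_i\mu_{ji}\Pi_{ji}(x)$, where the $\mu_{ji}$ are the $2n$ attached numbers. If one eigenspace is left over, let $T(x)$ act on it as a fixed unitary matrix with the attached eigenvalues.

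Comparing $T(x)$ and $Z$ with the midpoint of the arc of each pair gives $\|T(x)-Z\|_2<3\pi/d$. Each $T(x)$ is unitary, and is unitarily similar to the companion matrix of the same polynomial $\diag(\lambda^d-\theta_1^d,\dots,\lambda^d-\theta_n^d)$. Thus every $\lambda I-T(x)$ has a reduction by unitary matrices. Nevertheless, by Lemma~\ref{obstruction} this family requires at least $1+n\lfloor d/2\rfloor$ rules.
\end{example}

The second example shows that Theorem~\ref{conv} needs a bound on $A_d$. It agrees with \cite[Table 1]{Dm}, where enlarging the leading coefficient leads to divergence.

\begin{example}
Let $m=n=1$, $d=2$, $a>0$ and $b=\sqrt{3(1+a^2)}$. The pencil
\[
\LL_1=\begin{bmatrix}a\lambda+b+a\varepsilon&1\\-1&\lambda+\varepsilon\end{bmatrix}
\]
is a perturbation of norm $\varepsilon$ of the companion form of $a\lambda^2+(b+a\varepsilon)\lambda+1$. The solutions of the first linear system are
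\[
X=\begin{bmatrix}by-w&\varepsilon+y\\-ay&-w\end{bmatrix},\qquad
Y=\begin{bmatrix}z&-a(\varepsilon+y)\\y&w\end{bmatrix},\qquad y,w,z\in\mathbb C .
\]
The norm is least for $z=0$, $w=by/3$ and $y=-\varepsilon/4$. For these values
\[
\det(I+X)=\Big(1-\frac{b\varepsilon}6\Big)\Big(1+\frac{b\varepsilon}{12}\Big)-\frac{3a\varepsilon^2}{16}.
\]
This is positive at $\varepsilon=0$ and negative at $\varepsilon=6/b$, so it vanishes for some $0<\varepsilon<4/a$. For that $\varepsilon$, every later iterate has a constant unit null vector $v$. Since $\|Kv\|\ge1$, we get $\|\E_i^u\|\ge1$ for all $i\ge2$, however the later steps are chosen. For large $a$ this failure occurs arbitrarily deep inside the ball of Theorem~\ref{known}.
\end{example}

\section{Future work}

Theorem~\ref{count} determines $g(P,\infty)$ up to an additive term $3nd/2$. Its exact value remains open, as does the analogue of \eqref{main} for Frobenius balls. It would also be useful to have explicit, well-conditioned rules whose number matches Theorem~\ref{count}. Finally, the same questions can be asked for block Kronecker linearizations \cite{DLPV}, and for real or structure-preserving reductions.

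\end{document}
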